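\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\xrightarrow{d}}
\allowdisplaybreaks

\title{The Exact Cost of Batching for Inference in Stochastic Gradient Descent with Slowly Decaying Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch-means inference for stochastic gradient descent (SGD) keeps a few averages of the iterates and discards the rest. With learning rate $\eta t^{-\alpha}$, its error bounds improve as $\alpha$ decreases, but the standard theory requires $\alpha>1/2$. We study $0<\alpha\le1/2$, for one run of length $n$ in fixed dimension on a sufficiently smooth, strongly convex problem whose gradient noise has all moments. Let $\Sigma$ be the Polyak--Juditsky covariance. In the local asymptotic minimax sense, no estimator of the minimizer computed from $o(n^{1-\alpha})$ batch means, or from as many other non-adaptive linear summaries, improves on the covariance
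\[
\kappa_\alpha\Sigma,\qquad \kappa_\alpha=\binom{1/\alpha-1}{\lfloor 1/(2\alpha)\rfloor}^{2}.
\]
A weighted average of equal batch means attains this bound and yields valid confidence regions. For $\alpha<1/2$ the exponent $1-\alpha$ is sharp: equal batches of size at most $n^\beta$, $\beta<\alpha$, give a strictly smaller covariance, which is optimal even when the whole trajectory is available. Finally, with a fixed number $K$ of batches and $1/4<\alpha<1/2$, the best variance factor exceeds $\kappa_\alpha$ by order $K^{-(1-2\alpha)}$ for equal batch sizes and by order $K^{-2}$ for suitably increasing ones.
\end{abstract}

\section{Introduction}

Let $\theta^*\in\R^d$ minimize an expected loss $F(\theta)=\E f(\theta,\zeta)$. Given independent copies $\zeta_1,\zeta_2,\dots$ of $\zeta$, stochastic gradient descent (SGD) computes
\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}-\eta_t\nabla f(\theta_{t-1},\zeta_t),\qquad \eta_t=\eta t^{-\alpha}.
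\end{equation}
Write $A=\nabla^2F(\theta^*)$, and let $S$ be the covariance of $\nabla f(\theta^*,\zeta)$. For $\alpha\in(1/2,1)$ and under regularity conditions, the average $\hat\theta_n$ of the first $n$ iterates satisfies
\[
\sqrt n(\hat\theta_n-\theta^*)\dto N(0,\Sigma),\qquad \Sigma=A^{-1}SA^{-1}
\]
\citep{pj}. Batch-means methods estimate $\Sigma$ from averages over consecutive stretches of the run, whose sizes may increase \citep{chen,zcw} or be equal. In the equal batch-size (EBS) method of \citet{ssv}, only $a_n=n/b_n$ means of batches of size $b_n$ are stored, where
\begin{equation}\label{eq:long}
b_n/n^{\alpha}\to\infty\quad\text{and}\quad b_n/n\to0 .
\end{equation}
The point estimate, the covariance estimate, its lugsail correction and the confidence regions are all functions of these means.

With the recommended $b_n$, the error bound of \citet{ssv} for $\Sigma$ is $n^{-(1-\alpha)/4}$. Other estimators have since reached $n^{-(1-\alpha)/2}\sqrt{\log n}$ \citep{wei} and the minimax rate $n^{-(1-\alpha)/2}$ \citep{ni,bns}. Each of these rates favors a small $\alpha$, and the simulations of \citet{ssv} use $\alpha=0.51$. We ask how much further $\alpha$ can be lowered when only the batch means are kept.

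The first obstacle is known. The average $\hat\theta_n$ can have a bias of order $n^{-\alpha}$ \citep{lm,bns}, which is not negligible when $\alpha\le1/2$. For constant learning rates, bias is commonly reduced by extrapolating between two runs \citep{ddb}. This preserves the covariance $\Sigma$ if the runs share their data \citep{kw}, but it needs a second gradient for each observation. Weighting the iterates of one run to control bias goes back at least to \citet{dr}, in the Kiefer--Wolfowitz setting. These works analyze particular estimators. The information bounds of \citet{ni} and \citet{bns} cover all estimators, but they concern $\Sigma$ and assume $\alpha>1/2$. We know of no earlier bound on the information about $\theta^*$ that batching destroys.

We compute this loss exactly, in fixed dimension and for smooth, strongly convex problems with all noise moments (Assumptions (A1)--(A3) below). For $0<\alpha\le1/2$, put
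\begin{equation}\label{eq:kappa}
m=\Big\lfloor\frac1{2\alpha}\Big\rfloor,\qquad
\kappa_\alpha=\prod_{j=1}^m\Big(\frac{1-j\alpha}{j\alpha}\Big)^2 .
\end{equation}
Under \eqref{eq:long}, the optimal asymptotic covariance among all measurable functions of the batch means is $\kappa_\alpha\Sigma$. The factor $\kappa_\alpha$ does not depend on the problem or on the dimension. It equals $1,4,9,36$ at $\alpha=1/2,1/3,1/4,1/5$. Thus EBS inference extends to $\alpha=1/2$ at no asymptotic cost, and to every smaller $\alpha>0$ at a cost that no processing of the batch means can reduce.

For $\alpha<1/2$, part of this cost is caused by the batching itself. Batches that are polynomially shorter than $n^\alpha$ support an estimator with a strictly smaller covariance, as good as any estimator based on the full trajectory. So the scale $n^\alpha$ in \eqref{eq:long}, which was introduced to decorrelate the batch means, is also the scale at which they lose information about $\theta^*$.

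The lower bound has a simple explanation. A small odd perturbation of a quadratic loss affects the run in two ways. It adds a trend in the powers $t^{-j\alpha}$ to the mean of the iterates, and this trend partly hides a shift of $\theta^*$. It also distorts their fluctuations, which would reveal the perturbation. We show that $o(n^{1-\alpha})$ linear summaries asymptotically see only the trend. The remaining problem is to approximate a constant by powers, and M\"untz's distance formula gives \eqref{eq:kappa}.

Section~\ref{sec:est} defines the weighted estimator. Section~\ref{sec:main} gives the assumptions, the lower bound, its attainment, and a comparison of equal and increasing batch sizes. Section~\ref{sec:short} treats short batches, and Section~\ref{sec:regions} treats confidence regions. The proofs are collected in the Supplement.

\section{Weighted batch-means estimator}\label{sec:est}

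\subsection{General batch sizes}

Take non-random endpoints $0=\tau_0<\dots<\tau_K=n$ with $K\ge m+1$. Batch $k$ is $\{\tau_{k-1}+1,\dots,\tau_k\}$. Its size is $b_{n,k}$, and the mean of its iterates is $\bar\theta_k$. Let $x_{kj}$ be the average of $(t/n)^{-j\alpha}$ over this batch, and let $\bm x_k=(x_{k0},\dots,x_{km})^\top$. We regress the batch means on $\bm x_k$ and keep the intercept:
\begin{equation}\label{eq:est}
Q_n=\frac1n\sum_{k=1}^Kb_{n,k}\bm x_k\bm x_k^\top,\qquad
w_k=(Q_n^{-1}\bm x_k)_0,\qquad
\tilde\theta_n=\frac1n\sum_{k=1}^Kb_{n,k}w_k\bar\theta_k .
\end{equation}
The matrix $Q_n$ is invertible. Indeed, a nonzero polynomial of degree at most $m$ in $u^{-\alpha}$ has at most $m$ positive zeros, so it cannot average to zero on $m+1$ batches. The weights depend only on $\alpha$ and the endpoints.

\subsection{Equal batch sizes}

For equal batches we drop any incomplete last batch, so that $n=a_nb_n$. Let $r_k\in\R^d$ be the residuals of the regression above. We estimate $\Sigma$ by
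\[
\tilde\Sigma_n=\frac{b_n}{a_n}\sum_{k=1}^{a_n}r_kr_k^\top .
\]
With $m=0$, the pair $(\tilde\theta_n,\tilde\Sigma_n)$ would be the plain average and the EBS estimator of \citet{ssv}. Both members of the pair can be computed from the means that their doubling scheme stores.

\section{Main results}\label{sec:main}

\subsection{Notations and assumptions}

Throughout, $d$, $\eta>0$ and $\alpha\in(0,1/2]$ are fixed, $\theta_0=0$, and $q=\lfloor1/\alpha\rfloor$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the $L^r$ norm. The symbols $\lesssim$ and $\asymp$ hide constants. Put $G(x,\zeta)=\nabla f(\theta^*+x,\zeta)$ and, for a multi-index $\nu$, put $\mu_\nu(x)=\E[G(x,\zeta)^\nu]$. Let $\mathcal P$ be the class of problems that satisfy the following conditions with given positive constants $M,L,C_1,C_2,\dots$.
\begin{itemize}
\item[(A1)] (On $F$.) $F$ is $M$-strongly convex, $\nabla F$ is $L$-Lipschitz, and $|\theta^*|\le L$.
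\item[(A2)] (On the noise.) $\E G(x,\zeta)=\nabla F(\theta^*+x)$, $S\succeq MI$, and $\|G(x,\zeta)\|_r\le C_r(1+|x|)$ for all $x$ and all integers $r\ge1$.
\item[(A3)] (On smoothness.) For $1\le|\nu|\le q$, the derivatives of $\mu_\nu$ up to order $q+1$ are continuous and bounded by $L$ on $\{|x|\le1\}$.
\end{itemize}
These conditions ask for more moments and smoothness than \citet{ssv} do. When $S$ is nonsingular, they hold for Gaussian linear regression and for ridge-penalized logistic regression with bounded covariates. We say that a limit holds \emph{uniformly} if it holds along every sequence of problems in $\mathcal P$ whose matrices $(A,S)$ converge, with the limiting matrices in its statement.

The lower bounds use a much smaller family. For positive definite $A$ and $S$, let $\mathcal N_\varepsilon$ consist of the problems
\begin{equation}\label{eq:family}
f(\theta,\zeta)=\tfrac12\theta^\top A\theta-H(\theta)-\zeta^\top\theta,\qquad \zeta\sim N(0,S),
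\end{equation}
where $H\in C^\infty$ vanishes outside $\{|\theta|\le2\}$ and its derivatives up to order $q+2$ are bounded by $\varepsilon$. We always take $\varepsilon>0$ small enough that $\mathcal N_\varepsilon$ satisfies (A1)--(A3) with some constants. In statements about $\mathcal N_\varepsilon$, the matrix $\Sigma$ is that of the quadratic problem $H=0$. A \emph{bowl-shaped loss} is a function $\ell:\R^d\to[0,\infty)$ whose sublevel sets are closed, convex and symmetric about the origin.

\subsection{Lower bound}

A \emph{linear summary} is a real-valued linear function of $(\theta_1,\dots,\theta_n)$ with non-random coefficients. A batch mean amounts to $d$ linear summaries.

\begin{theorem}\label{thm:lower}
Let $T_n$ be any measurable function of $o(n^{1-\alpha})$ linear summaries. For all positive definite $A,S$, all small $\varepsilon>0$ and every bowl-shaped loss $\ell$,
\begin{equation}\label{eq:lower}
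\liminf_{n\to\infty}\ \sup_{P\in\mathcal N_\varepsilon}\E_P\,\ell\big(\sqrt n(T_n-\theta^*)\big)\ \ge\ \E\,\ell\big(N(0,\kappa_\alpha\Sigma)\big).
\end{equation}
\end{theorem}
\begin{proof}See Supplement D.\end{proof}

The estimator may be nonlinear and may use the matrices $A$ and $S$ in \eqref{eq:family}. Subject to the count of summaries, the theorem covers equal, increasing and overlapping batches, any fixed warm-up schedule, and stored checkpoints.

\subsection{Optimality of the estimator}

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3), and use equal batches with $a_n\to\infty$.
\begin{itemize}
\item[(i)] We have $(Q_n^{-1})_{00}\to\kappa_\alpha$. Uniformly, $\sqrt n(\tilde\theta_n-\theta^*)\dto N(0,\kappa_\alpha\Sigma)$, and the second moments converge.
\item[(ii)] Under \eqref{eq:long},
$\ \sup_{P\in\mathcal P}\E_P\|\tilde\Sigma_n-\Sigma\|\lesssim a_n^{-1/2}+(n^\alpha/b_n)^{1/2}+n^{-\alpha/2}$.
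\end{itemize}
\end{theorem}
\begin{proof}See Supplement C.\end{proof}

Part (ii) supplies the consistency needed for confidence regions. We do not claim that its rate is optimal.

\begin{corollary}\label{cor:minimax}
Suppose that $\mathcal P$ contains some $\mathcal N_\varepsilon$ and that \eqref{eq:long} holds. Then
\[
\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal P}\ \frac nd\,\E_P\big[(T_n-\theta^*)^\top\Sigma_P^{-1}(T_n-\theta^*)\big]=\kappa_\alpha ,
\]
where $T_n$ ranges over all measurable functions of $\bar\theta_1,\dots,\bar\theta_{a_n}$, and $\Sigma_P$ is the matrix $\Sigma$ of problem $P$.
\end{corollary}
\begin{proof}
The pairs $(A,S)$ lie in a compact set of positive definite pairs, so Theorem~\ref{thm:upper}(i) gives the upper bound. Since $da_n=o(n^{1-\alpha})$, Theorem~\ref{thm:lower} applies with $\ell(x)=x^\top\Sigma^{-1}x/d$. Finally, $\Sigma_P\to\Sigma$ uniformly on $\mathcal N_\varepsilon$ as $\varepsilon\to0$.
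\end{proof}

\subsection{Equal versus increasing batch sizes}

Some procedures keep a fixed number of batches \citep{zd,ss}. Suppose that $K\ge m+1$ is fixed and $\tau_k/n\to u_k$, where $0=u_0<\dots<u_K=1$. Then $Q_n$ converges to an invertible matrix $Q(\bm u)$, in which $x_{kj}$ is replaced by the average of $u^{-j\alpha}$ over $(u_{k-1},u_k)$. Put $\kappa(\bm u)=(Q(\bm u)^{-1})_{00}$.

\begin{theorem}\label{thm:fixed}
Suppose that $1/(2\alpha)$ is not an integer.
\begin{itemize}
\item[(i)] Under (A1)--(A3), $\sqrt n(\tilde\theta_n-\theta^*)\dto N(0,\kappa(\bm u)\Sigma)$ uniformly. Every measurable function of the $K$ batch means obeys \eqref{eq:lower} with $\kappa(\bm u)$ in place of $\kappa_\alpha$.
\item[(ii)] As $K\to\infty$, equal batches have $\kappa(\bm u)-\kappa_\alpha\asymp K^{-(1-2m\alpha)}$. In contrast, $\inf_{\bm u}\kappa(\bm u)-\kappa_\alpha\asymp K^{-2}$, and this order is attained by $u_k=(k/K)^s$ for any fixed $s>2/(1-2m\alpha)$.
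\end{itemize}
\end{theorem}
\begin{proof}See Supplement D.\end{proof}

\begin{remark}
Equal batches reach the optimal constant, but they can do so slowly. At $\alpha=0.45$, coming within $\delta$ of $\kappa_\alpha$ takes order $\delta^{-10}$ equal batches and order $\delta^{-1/2}$ increasing ones. The early iterates are the most informative about the trend, and equal batching merges them into a single mean.
\end{remark}

\section{Estimation from short batches}\label{sec:short}

We now show that the exponent $1-\alpha$ in Theorem~\ref{thm:lower} cannot be increased when $\alpha<1/2$. Let $V$ solve $AV+VA=S$. Take independent $Z\sim N(0,V)$ and $U$ uniform on $(0,1)$, and set $X=U^{-\alpha/2}Z$. This variable describes the error of a randomly chosen iterate in units of $\sqrt{\eta_n}$. Let $\mathcal G_l$ be the space of gradients of polynomials of degree at most $l+1$, and let $q_0$ be the largest integer strictly below $1/\alpha$. Then $\E|X|^{2q_0}<\infty$. Define symmetric matrices $J$ and $\Sigma^\circ$ by
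\begin{equation}\label{eq:J}
v^\top Jv=\min\big\{\E[p(X)^\top S^{-1}p(X)]:\ p\in\mathcal G_{q_0},\ p(0)=v\big\},\qquad
\Sigma^\circ=A^{-1}J^{-1}A^{-1}.
\end{equation}

\begin{theorem}\label{thm:short}
Let $0\le\beta<\alpha<1/2$.
\begin{itemize}
\item[(i)] For equal batches with $b_n\le n^\beta$, there is a function $\theta_n^\circ$ of the batch means such that, under (A1)--(A3), $\sqrt n(\theta_n^\circ-\theta^*)\dto N(0,\Sigma^\circ)$ uniformly.
\item[(ii)] Every measurable function of the whole trajectory obeys \eqref{eq:lower} with $\Sigma^\circ$ in place of $\kappa_\alpha\Sigma$.
\item[(iii)] For all positive definite $A$ and $S$, we have $\Sigma\prec\Sigma^\circ\prec\kappa_\alpha\Sigma$.
\end{itemize}
\end{theorem}
\begin{proof}See Supplement E, where $\theta_n^\circ$ is also constructed.\end{proof}

The estimator fits a polynomial to $\nabla F$ and takes a Newton step from $\tilde\theta_n$. When every iterate is available, one can regress the observed gradients on the iterates, as \citet{fr} and \citet{ni} do with linear fits. Batch means reveal neither the gradients nor the iterates. We recover both, with negligible conditional bias, by extrapolating later batch means backwards in time. Each factor of a monomial is extrapolated from its own group of batches.

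\begin{example}\label{ex:iso}
Let $A=S=I_d$ and $1/4\le\alpha<1/2$. Supplement E shows that $\Sigma^\circ=\kappa_{\alpha,d}I_d$, where
\[
\frac1{\kappa_{\alpha,d}}=1-\frac{d+2}{d+8}\cdot\frac{1-2\alpha}{(1-\alpha)^2},
\qquad\text{whereas}\qquad
\frac1{\kappa_\alpha}=1-\frac{1-2\alpha}{(1-\alpha)^2}.
\]
The loss from long batches is largest for $d=1$ and vanishes as $d\to\infty$. Table~\ref{tab} lists some values.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
$\alpha$ & $0.45$ & $0.4$ & $1/3$ & $1/4$\\ \hline
Long batches, $\kappa_\alpha$ & 1.49 & 2.25 & 4 & 9\\
Short batches, $\kappa_{\alpha,20}$ & 1.35 & 1.77 & 2.43 & 3.32\\
Short batches, $\kappa_{\alpha,1}$ & 1.12 & 1.23 & 1.33 & 1.42\\ \hline
\end{tabular}
\caption{Optimal asymptotic variance relative to $\Sigma$ in Example~\ref{ex:iso}.}\label{tab}
\end{table}

\section{Marginal and simultaneous inference}\label{sec:regions}

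Fix a level $c\in(0,1)$. For a positive definite matrix $\Omega$, let
\[
\mathcal R(\Omega)=\{x:\ |x_i|\le z^*\sqrt{\Omega_{ii}}\text{ for all }i\},
\]
where $z^*$ gives this set probability $c$ under $N(0,\Omega)$. This is the rectangle of \citet{rob}, which \citet{ssv} brought to SGD.

\begin{corollary}\label{cor:regions}
Suppose that \eqref{eq:long} holds.
\begin{itemize}
\item[(i)] Under (A1)--(A3), the coverage of $\tilde\theta_n+\{(Q_n^{-1})_{00}/n\}^{1/2}\,\mathcal R(\tilde\Sigma_n)$ tends to $c$ uniformly.
\item[(ii)] Let $T_n+n^{-1/2}\mathcal R_n$ be computed from the batch means, where $\mathcal R_n$ is a centered coordinate rectangle. Suppose that under the quadratic problem in \eqref{eq:family}, its half-widths converge in probability to the positive half-widths of a fixed centered rectangle $\mathcal R$. Then
\[
\limsup_{n\to\infty}\inf_{P\in\mathcal N_\varepsilon}P\big(\theta^*\in T_n+n^{-1/2}\mathcal R_n\big)\le\Pr\{N(0,\kappa_\alpha\Sigma)\in\mathcal R\}.
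\]
\end{itemize}
\end{corollary}
\begin{proof}See Supplement D.\end{proof}

Thus $\sqrt{\kappa_\alpha}$ is exactly the factor by which the usual rectangle must be dilated. For example, take $d=1$ and an interval of the usual $95\%$ width. However it is centered using the batch means, its worst-case limiting coverage is below $0.81$ at $\alpha=0.4$ and below $0.49$ at $\alpha=1/4$.

\section{Discussion}

Under (A1)--(A3), equal batch means support root-$n$ inference for every $\alpha\in(0,1/2]$. For $\alpha<1/2$ and $b_n\asymp n^\beta$, the optimal covariance is $\Sigma^\circ$ when $0\le\beta<\alpha$ and $\kappa_\alpha\Sigma$ when $\alpha<\beta<1$. We have not determined it when $b_n$ is of order $n^\alpha$, or below $n^\alpha$ by less than a power of $n$.

All of our statements are asymptotic. The estimator $\tilde\theta_n$ needs only one small regression, whereas $\theta_n^\circ$ uses high-order extrapolation and serves mainly to show that the threshold is sharp. The lower bounds concern one run of \eqref{eq:sgd}, and do not restrict methods that evaluate further gradients. Theorem~\ref{thm:lower} also does not cover methods that store nonlinear functions of the individual iterates.

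\appendix
\section*{Supplementary material}

\section{Preliminary results}

Put $D_t=\theta_t-\theta^*$ and $\xi_t=\nabla F(\theta_{t-1})-\nabla f(\theta_{t-1},\zeta_t)$, and let $\E_t$ denote conditioning on $\zeta_1,\dots,\zeta_t$. Also put
\[
h=\sqrt{\eta_n},\qquad X_t=D_{t-1}/h,\qquad \sigma=(q+1)\alpha/2\in(1/2,3/4].
\]
Let $m_0$ be the largest integer strictly below $1/(2\alpha)$, so that $m_0=\lfloor q_0/2\rfloor$. For a random quantity $Y$, the notation $Y=O(y)$ means that $\|Y\|_r\lesssim y$ for every finite $r$. All constants are uniform over $\mathcal P$.

We use Burkholder's inequality and the martingale central limit theorem \citep{hh}. We also use the Gaussian Poincar\'e inequality: $\operatorname{Var}p(z)\le\E|\nabla p(z)|^2$ for a polynomial $p$ and a standard normal vector $z$ of any dimension. Two further known results are needed.

\begin{result}[M\"untz's formula; \citealp{be}, Section 4.2]
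For distinct $\lambda_1,\dots,\lambda_l>-1/2$, the minimum of $\int_0^1(1+\sum_jc_ju^{\lambda_j})^2du$ over $c\in\R^l$ is $\prod_j\{\lambda_j/(1+\lambda_j)\}^2$.
\end{result}

If $m\ne m_0$, the last factor in \eqref{eq:kappa} equals one. So in all cases, with $Q=(\{1-(i+j)\alpha\}^{-1})_{0\le i,j\le m_0}$,
\begin{equation}\label{eq:muntz}
\frac1{\kappa_\alpha}=\frac1{(Q^{-1})_{00}}=\min_{g\in\mathcal M}\int_0^1g^2,\qquad
\mathcal M=\Big\{\sum_{j=0}^{m_0}g_ju^{-j\alpha}:\ g_0=1\Big\}.
\end{equation}

\begin{result}[H\'ajek--Le Cam; \citealp{vw}, Theorem 3.11.5]\label{res:lam}
Suppose that for each $v\in\R^d$, under $P_{n,0}$,
\[
\log(dP_{n,v}/dP_{n,0})=v^\top W_n-\tfrac12v^\top\mathcal Iv+o_P(1),\qquad W_n\dto N(0,\mathcal I),\quad\mathcal I\succ0 .
\]
Suppose also that $\sqrt n(\vartheta_{n,v}-\vartheta_{n,0})\to Cv$. Then for all estimators $T_n$ and every bowl-shaped loss $\ell$,
\[
\sup_{\mathcal V\text{ finite}}\liminf_n\max_{v\in\mathcal V}\E_{n,v}\,\ell\big(\sqrt n(T_n-\vartheta_{n,v})\big)\ge\E\,\ell\big(N(0,C\mathcal I^{-1}C^\top)\big).
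\]
\end{result}

The next bound is standard; compare \citet{chen} and \citet{lm}.

\begin{lemma}\label{lem:mom}
We have $D_{t-1}=O(t^{-\alpha/2})$, $\xi_t=O(1)$, and $\E_{t-1}\xi_t\xi_t^\top=S+O(t^{-\alpha/2})$.
\end{lemma}
\begin{proof}
For an integer $r\ge1$, (A1) and (A2) give
\[
\E|x-\gamma G(x,\zeta)|^{2r}\le(1-2rM\gamma)|x|^{2r}+C\sum_{l=2}^{2r}\gamma^l|x|^{2r-l}(1+|x|^l).
\]
For small $\gamma$, use $\gamma^l\le\gamma^{1+l/2}$ and Young's inequality to bound the right side by $(1-rM\gamma)|x|^{2r}+C\gamma^{r+1}$. Since $\eta_{t-1}/\eta_t=1+o(\eta_t)$, induction gives $\E|D_t|^{2r}\lesssim\eta_t^r$. The finitely many initial steps are controlled by (A2). The other two claims follow from (A2) and from (A3) with $|\nu|\le2$.
\end{proof}

Give the monomial $\gamma^jx^\nu$ the \emph{weight} $2j+|\nu|$. Say that a function of $(x,\gamma)$ has \emph{order} $l$ if it is bounded by $C(|x|+\sqrt\gamma)^l(1+|x|)^C$ for $0<\gamma\le\eta$. By Lemma~\ref{lem:mom}, its value at $(D_{t-1},\eta_t)$ is then $O(t^{-l\alpha/2})$. For a polynomial $\psi(x,\gamma)$, define
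\begin{equation}\label{eq:gen}
\mathcal L\psi=\frac{\E\,\psi(x-\gamma G(x,\zeta),\gamma)-\psi(x,\gamma)}{\gamma}
=\sum_{\nu\ne0}\frac{(-1)^{|\nu|}}{\nu!}\gamma^{|\nu|-1}\mu_\nu(x)\,\partial_x^\nu\psi .
\end{equation}

\begin{lemma}\label{lem:tel}
Let $\psi$ have bounded degree and coefficients, and only monomials of weight at least $l\ge1$. Then
\[
\mathcal L\psi(D_{t-1},\eta_t)=B_t-B_{t-1}-\mathfrak m_t+O(t^{\alpha-1-l\alpha/2}),
\]
where $B_t=O((t+1)^{\alpha-l\alpha/2})$ and
$\mathfrak m_t=\eta_t^{-1}\{\psi(D_t,\eta_t)-\E_{t-1}\psi(D_t,\eta_t)\}=O(t^{(1-l)\alpha/2})$.
\end{lemma}
\begin{proof}
Take $B_t=\psi(D_t,\eta_{t+1})/\eta_{t+1}$. The remainder is exactly $\psi(D_t,\eta_t)/\eta_t-B_t$. Its bound follows monomial by monomial from $\eta_{t+1}/\eta_t=1+O(1/t)$. The bound on $\mathfrak m_t$ follows from the mean value theorem, since $D_t-D_{t-1}=O(\eta_t)$ and $\nabla_x\psi$ has order $l-1$.
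\end{proof}

\section{Expansions along the trajectory}

We expand in the learning rate by solving Poisson equations, in the spirit of \citet{tt} and \citet{ddb}. Here only finite-dimensional equations are needed. Let $\mathcal T_0\psi=(Ax)^\top\nabla_x\psi$. In an orthonormal eigenbasis of $A$, this operator is diagonal on monomials. On homogeneous polynomials of positive degree its eigenvalues are at least $M$, so it has a bounded inverse there.

\begin{lemma}\label{lem:exp}
There are bounded non-random vectors $\Delta_j$, martingale differences $\mathfrak m_t'=O(t^{-\alpha/2})$ and vectors $B_t'=O((t+1)^{\alpha/2})$ such that
\[
\theta_t=\theta^*+\sum_{j=1}^m\Delta_j\eta_t^j+A^{-1}\xi_t+\mathfrak m_t'+B_t'-B_{t-1}'+O(t^{-\sigma}).
\]
If $F$ is quadratic, every $\Delta_j$ is zero.
\end{lemma}
\begin{proof}
Let $\mathcal W$ be spanned by the monomials $\gamma^jx^\nu$ with $\nu\ne0$ and weight at most $q$. For $\psi\in\mathcal W$, replace each $\mu_\nu$ in \eqref{eq:gen} by its Taylor polynomial of degree $q$. By (A2) and (A3), the error has order $q+1$. The resulting polynomial has three parts: an element $\mathcal T\psi$ of $\mathcal W$, a combination of $\gamma,\dots,\gamma^m$, and terms of weight at least $q+1$. There is no constant term, because $\nabla F(\theta^*)=0$.

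The linear part of $\nabla F$ contributes $-\mathcal T_0$ to $\mathcal T$, and this preserves the pair $(j,|\nu|)$. The nonlinear part of $\nabla F$ raises the degree in $x$. The terms of \eqref{eq:gen} with second or higher derivatives raise the power of $\gamma$. Thus $\mathcal T$ is block triangular for the lexicographic order on $(j,|\nu|)$, with diagonal blocks $-\mathcal T_0$, and it has a bounded inverse.

Put $\psi=-\mathcal T^{-1}x$, coordinate by coordinate. Then $\mathcal L\psi=-x+\sum_{j\le m}\Delta_j\gamma^j$ up to order $q+1$. Moreover, $\psi-A^{-1}x$ has only monomials of weight at least two, and it vanishes when $F$ is quadratic. Apply Lemma~\ref{lem:tel} with $l=1$. The martingale term of $A^{-1}x$ is $A^{-1}\xi_t$, and that of $\psi-A^{-1}x$ is some $\mathfrak m_t'=O(t^{-\alpha/2})$. Since $1-\alpha/2\ge\sigma$,
\[
D_{t-1}=\sum_{j=1}^m\Delta_j\eta_t^j+A^{-1}\xi_t+\mathfrak m_t'-B_t+B_{t-1}+O(t^{-\sigma}).
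\]
Take $B_t'=D_t-B_t$.
\end{proof}

\begin{lemma}\label{lem:occ}
The following hold uniformly.
\begin{itemize}
\item[(a)] If $p$ is a homogeneous polynomial of degree $l\le2q$, then $\sum_{t\le n}p(D_{t-1})\big/\sum_{t\le n}\eta_t^{l/2}\to\E p(Z)$ in $L^2$.
\item[(b)] If $p$ is a polynomial of degree at most $2q_0$, then $n^{-1}\sum_{t\le n}p(X_t)\to\E p(X)$ in $L^2$.
\item[(c)] If $\varphi$ is a polynomial vector field of degree at most $q_0$, then
\[
n^{-1/2}\sum_{t\le n}\varphi(X_t)^\top\xi_t\dto N\big(0,\E[\varphi(X)^\top S\varphi(X)]\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
For (a), we may assume $l\ge1$. Let $\mathcal L_0\psi=-\mathcal T_0\psi+\frac\gamma2\tr(S\nabla^2_x\psi)$. Define
\[
\psi=\sum_{0\le j<l/2}\gamma^j\psi_j,\qquad \psi_0=\mathcal T_0^{-1}p,\qquad \psi_j=\tfrac12\mathcal T_0^{-1}\tr(S\nabla^2\psi_{j-1}).
\]
Every monomial of $\psi$ has weight $l$, and $\mathcal L_0\psi=-p+c\gamma^{l/2}$ for a constant $c$. At $\gamma=1$, the law of $Z$ is invariant for the Ornstein--Uhlenbeck generator $\mathcal L_0$, so $c=\E p(Z)$. By \eqref{eq:gen}, $\mathcal L\psi-\mathcal L_0\psi$ has order $l+1$. Lemma~\ref{lem:tel} now gives
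\[
\Big\|\sum_{t\le n}\{p(D_{t-1})-c\eta_t^{l/2}\}\Big\|_2\lesssim
y_n+(y_nY_n)^{1/2}+\sum_{t\le n}t^{-l\alpha/2}(t^{\alpha-1}+t^{-\alpha/2}),
\]
where $y_n=1+n^{\alpha-l\alpha/2}$ and $Y_n=\sum_{t\le n}t^{-l\alpha/2}$. Since $Y_n\to\infty$ and $Y_n\ge n^{1-l\alpha/2}$, the right side is $o(Y_n)$.

Part (b) follows by applying (a) to the homogeneous components, because $n^{-1}\sum_t(t/n)^{-l\alpha/2}\to\E U^{-l\alpha/2}$.

For (c), note that $\varphi(X_t)=O((n/t)^{q_0\alpha/2})$ and $q_0\alpha<1$. The conditional variance converges by (b) and Lemma~\ref{lem:mom}. The sum of the fourth moments is at most $Cn^{-2}\sum_t(n/t)^{2q_0\alpha}\lesssim n^{q_0\alpha-1}\to0$. The martingale central limit theorem applies.
\end{proof}

\section{Analysis of the weighted estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Write $a=a_n$ and $b=b_n$. Comparison with an integral and the mean value theorem give
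\begin{equation}\label{eq:xk}
x_{kj}\lesssim(a/k)^{j\alpha},\qquad |x_{k+1,j}-x_{kj}|\lesssim k^{-1}(a/k)^{j\alpha}.
\end{equation}
The step function $u\mapsto x_{\lceil au\rceil,j}$ converges to $u^{-j\alpha}$ and is dominated by a multiple of it. So $(Q_n)_{ij}\to\{1-(i+j)\alpha\}^{-1}$ whenever $(i+j)\alpha<1$. The only other case is $i=j=m=1/(2\alpha)$, and there $(Q_n)_{mm}\to\infty$ by Fatou's lemma.

Let $c_{n,j}=(Q_n^{-1})_{0j}$. Block inversion gives $c_{n,j}\to(Q^{-1})_{0j}$ for $j\le m_0$, and $c_{n,m}\to0$ if $m>m_0$. Hence $c_{n,0}\to\kappa_\alpha$ by \eqref{eq:muntz}, and
\[
\delta_n:=\max_{0\le j\le m}|c_{n,j}|\,n^{j\alpha-1/2}\to0 .
\]
Write $w(t)=w_k$ for $t$ in batch $k$. Since $j\alpha\le1/2$, \eqref{eq:xk} gives
\begin{equation}\label{eq:w}
\frac{|w(t)|}{\sqrt n}\lesssim\min(\delta_n,t^{-1/2}),\qquad
\frac{|w_{k+1}-w_k|}{\sqrt n}\lesssim\frac1k\min(\delta_n,\tau_k^{-1/2}).
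\end{equation}
By \eqref{eq:est}, $n^{-1}\sum_tw(t)=1$, $n^{-1}\sum_tw(t)^2=c_{n,0}$, and $\sum_tw(t)\eta_t^j=0$ for $1\le j\le m$.

Multiply the identity of Lemma~\ref{lem:exp} by $w(t)/\sqrt n$ and sum over $t$. The terms in $\Delta_j$ cancel. The terms $\mathfrak m_t'$ contribute at most $C\sum_t\min(\delta_n^2,t^{-1})t^{-\alpha}$ in mean square. The remainders contribute at most $C\sum_t\min(\delta_n,t^{-1/2})t^{-\sigma}$ in $L^2$. Both bounds vanish by dominated convergence. After summation by parts, the $L^2$ norm of the contribution of $B'_t$ is at most a constant times
\[
\delta_n+n^{(\alpha-1)/2}+\sum_kk^{-1}\min(\delta_n,\tau_k^{-1/2})\tau_k^{\alpha/2}
\le\delta_n+n^{-1/4}+\delta_n^{1/4}\sum_kk^{-9/8}\to0 .
\]
Therefore
\[
\sqrt n(\tilde\theta_n-\theta^*)=n^{-1/2}\sum_tw(t)A^{-1}\xi_t+o_{L^2}(1).
\]
By Lemma~\ref{lem:mom} and \eqref{eq:w}, the conditional covariance of this martingale is $c_{n,0}\Sigma+o_{L^1}(1)$. The fourth moments of its increments sum to at most $C\delta_n^2c_{n,0}\to0$. The claim follows.
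\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Let $Y_k=b^{-1/2}\sum_{t=\tau_{k-1}+1}^{\tau_k}A^{-1}\xi_t$, which is $O(1)$ by Burkholder's inequality. By Lemma~\ref{lem:exp}, $\sqrt b\,\bar\theta_k$ is a fixed linear function of $\bm x_k$ plus $Y_k+E_k$, where
\[
\frac1a\sum_k\E|E_k|^2\lesssim\frac1n\sum_{t\le n}t^{-\alpha}+\frac{n^\alpha}b+\frac1a\sum_{t\le n}t^{-2\sigma}
\lesssim n^{-\alpha}+\frac{n^\alpha}{b}+\frac1a=:e_n^2\to0 .
\]
Let $Y$ and $E$ have rows $Y_k^\top$ and $E_k^\top$, and let $\Pi$ be the regression projection. Then $\tilde\Sigma_n=a^{-1}(Y+E)^\top(I-\Pi)(Y+E)$. The $Y_k$ are uncorrelated and $\Pi$ has rank $m+1$, so $\E\tr(Y^\top\Pi Y)\lesssim1$. The Cauchy--Schwarz inequality gives $\E\|\tilde\Sigma_n-a^{-1}Y^\top Y\|\lesssim e_n$.

The matrices $Y_kY_k^\top-\E_{\tau_{k-1}}Y_kY_k^\top$ are martingale differences, so their average is $O(a^{-1/2})$. By Lemma~\ref{lem:mom}, the average of $\E_{\tau_{k-1}}Y_kY_k^\top$ is $\Sigma+O(n^{-\alpha/2})$. Adding the three errors completes the proof.
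\end{proof}

\section{Lower bounds}

Let $v\mapsto\phi_v$ be a linear map from $\R^d$ to polynomials of degree at most $q_0+1$, with $\phi_v(0)=0$ and $\nabla\phi_v(0)=v$. Fix a smooth function $\chi$ that equals one on $\{|\theta|\le1\}$ and vanishes outside $\{|\theta|\le2\}$. Consider problem \eqref{eq:family} with
\[
H_{n,v}(\theta)=n^{-1/2}h\,\phi_v(\theta/h)\chi(\theta).
\]
Let $P_{n,v}$ be the law of its trajectory and $\theta^*_{n,v}$ its minimizer. The polynomial that multiplies $\chi$ has coefficients of size at most $Cn^{(q_0\alpha-1)/2}\to0$. Hence the problem lies in $\mathcal N_\varepsilon$ for large $n$. Also $A\theta^*_{n,v}=\nabla H_{n,v}(\theta^*_{n,v})=n^{-1/2}v+o(|\theta^*_{n,v}|)$, so
\begin{equation}\label{eq:shift}
\sqrt n\,\theta^*_{n,v}\to A^{-1}v .
\end{equation}
Define $z_t=\eta_t^{-1}S^{-1/2}\{\theta_t-(I-\eta_tA)\theta_{t-1}\}$. The vector $z=(z_t)_{t\le n}\in\R^{nd}$ is an invertible linear function of the trajectory, and it is standard normal under $P_{n,0}$. Expectations and stochastic orders in this section refer to $P_{n,0}$, so $X_t=\theta_{t-1}/h$.

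Under $P_{n,0}$ we have $\theta_t\sim N(0,V_t)$, where $V_t=(I-\eta_tA)V_{t-1}(I-\eta_tA)+\eta_t^2S$. Since $AV+VA=S$, for large $t$,
\[
\|V_t-\eta_tV\|\le(1-M\eta_t)\|V_{t-1}-\eta_{t-1}V\|+o(\eta_t^2).
\]
It follows that $V_t/\eta_t\to V$. Put
\[
\varphi=S^{-1/2}\nabla\phi_v,\qquad \bm\mu_{n,v}=\big(n^{-1/2}\E\varphi(X_t)\big)_{t\le n}\in\R^{nd}.
\]

Part (b) of the next lemma is the main step. That local asymptotic normality can survive a reduction of the data is a theme of \citet{ly}. Here we identify the part of the information that survives.

\begin{lemma}\label{lem:lan}
Fix $v$, and let $\Lambda=dP_{n,v}/dP_{n,0}$ and $i_v=\E|\varphi(X)|^2$.
\begin{itemize}
\item[(a)] We have $\log\Lambda=W-i_v/2+o_P(1)$, where $W=n^{-1/2}\sum_t\varphi(X_t)^\top z_t\dto N(0,i_v)$.
\item[(b)] Let $\Pi$ be a non-random orthogonal projection of $\R^{nd}$ with rank $o(n^{1-\alpha})$. The total variation distance between the law of $\Pi z$ under $P_{n,v}$ and $N(\Pi\bm\mu_{n,v},\Pi)$ tends to zero.
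\end{itemize}
\end{lemma}
\begin{proof}
(a) The transitions are Gaussian, so $\log\Lambda=\sum_t(g_t^\top z_t-|g_t|^2/2)$ with $g_t=S^{-1/2}\nabla H_{n,v}(\theta_{t-1})$. The difference $g_t-n^{-1/2}\varphi(X_t)$ vanishes when $|\theta_{t-1}|\le1$. It is therefore bounded by $Cn^{(q_0\alpha-1)/2}|\theta_{t-1}|^{q+1}$. Its mean squares sum to at most $Cn^{q_0\alpha-1}\sum_tt^{-2\sigma}\to0$. Now apply Lemma~\ref{lem:occ}(b) and (c).

(b) Write $\bm\mu=\bm\mu_{n,v}$, whose norm is bounded. Applying a projection cannot increase total variation distance. We may therefore enlarge $\Pi$ by one dimension and assume $\Pi\bm\mu=\bm\mu$. Decompose
\[
W=\bm\mu^\top z+N,\qquad N=n^{-1/2}\sum_t\bar\varphi_t^\top z_t,\qquad\bar\varphi_t=\varphi(X_t)-\E\varphi(X_t).
\]

\emph{Step 1: $N$ is nearly a function of $(I-\Pi)z$.} Fix $\epsilon\in(0,1)$, and let $N_\epsilon$ keep only the terms with $t>\epsilon n$. By orthogonality of martingale differences, $\|N-N_\epsilon\|_2^2\lesssim\epsilon^{1-q_0\alpha}$.

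Write $(X_t)_{\epsilon n<t\le n}=\mathcal Bz$ with a non-random matrix $\mathcal B$. For such $t,t'$ and large $n$, the linear recursion gives $\|\operatorname{Cov}(X_t,X_{t'})\|\le C_\epsilon(1-M\eta_n)^{|t-t'|}$. Summing over a row of blocks yields
\[
\|\mathcal B\|^2=\|\mathcal B\mathcal B^\top\|\le C_\epsilon n^\alpha .
\]
The derivative of $N_\epsilon$ along a non-random unit vector $e=(e_t)\in\R^{nd}$ satisfies
\[
\sqrt n\,\partial_eN_\epsilon=\sum_{t>\epsilon n}\bar\varphi_t^\top e_t+\sum_{t>\epsilon n}\{\nabla\varphi(X_t)(\mathcal Be)_t\}^\top z_t .
\]
Here $\E\|\nabla\varphi(X_t)\|^2\le C_\epsilon$. The second sum is a martingale, with mean square at most $C_\epsilon|\mathcal Be|^2\le C_\epsilon n^\alpha$. The first sum is centered, and its gradient in $z$ is $\mathcal B^\top(\nabla\varphi(X_t)^\top e_t)_t$. By the Poincar\'e inequality, its mean square is also at most $C_\epsilon n^\alpha$. Thus
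\[
\E(\partial_eN_\epsilon)^2\le C_\epsilon n^{\alpha-1}\qquad\text{for every unit vector }e .
\]
Apply the Poincar\'e inequality again, now conditionally on $(I-\Pi)z$. Summing over an orthonormal basis of the range of $\Pi$ gives
\[
\big\|N_\epsilon-\E[N_\epsilon\mid(I-\Pi)z]\big\|_2^2\le C_\epsilon\operatorname{rank}(\Pi)\,n^{\alpha-1}\to0 .
\]
Letting $\epsilon\to0$ shows that $N-N'\to0$ in $L^2$, where $N'=\E[N\mid(I-\Pi)z]$.

\emph{Step 2: integrating out $(I-\Pi)z$.} Put
\[
\Lambda'=\exp(\bm\mu^\top z-|\bm\mu|^2/2),\qquad Y=\exp(N'+|\bm\mu|^2/2-i_v/2).
\]
The variable $\Lambda'$ is a function of $\Pi z$, has mean one, and is bounded in $L^2$. The variable $Y$ is tight and independent of $\Pi z$. By (a) and Step 1, $\Lambda-\Lambda'Y\to0$ in probability. The sequence $\Lambda$ is uniformly integrable, because it is nonnegative, has mean one, and converges in law to a variable of mean one. With $Y_c=Y\mathbf 1\{Y\le c\}$,
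\[
\E|\Lambda-\Lambda'Y_c|\le\E\big[|\Lambda-\Lambda'Y|\mathbf 1\{Y\le c\}\big]+\E\big[\Lambda\mathbf 1\{Y>c\}\big].
\]
By uniform integrability, the right side vanishes as $n\to\infty$ and then $c\to\infty$. Independence gives $\E[\Lambda'Y_c\mid\Pi z]=\Lambda'\,\E Y_c$ and $|1-\E Y_c|\le\E|\Lambda-\Lambda'Y_c|$. Hence
\[
\E\big|\E[\Lambda\mid\Pi z]-\Lambda'\big|\le2\,\E|\Lambda-\Lambda'Y_c| ,
\]
and the left side tends to zero. Its two terms are the densities of the two laws in (b) with respect to $N(0,\Pi)$.
\end{proof}

For $g\in\mathcal M$, choose
\begin{equation}\label{eq:phi}
\phi_v(x)=\sum_{i=1}^dv_i\sum_{j=0}^{m_0}\frac{g_j\,x_i^{2j+1}}{(2j+1)\,\E Z_i^{2j}} .
\end{equation}
This is admissible because $2m_0\le q_0$, and it satisfies $\E\nabla\phi_v(u^{-\alpha/2}Z)=g(u)v$. Since $V_t/\eta_t\to V$, dominated convergence with the bound $Cu^{-m_0\alpha}$ gives
\begin{equation}\label{eq:profile}
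\E\varphi(X_{\lceil nu\rceil})\to g(u)S^{-1/2}v\quad\text{in }L^2((0,1),du).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use \eqref{eq:phi} with the minimizer $g$ of \eqref{eq:muntz}. The summaries are linear forms in $z$. Let $\Pi$ project onto the span of their coefficient vectors and of $\{\bm\mu_{n,v}:v\in\R^d\}$. Its rank is $o(n^{1-\alpha})$, and $T_n$ is a function of $\Pi z$. By Lemma~\ref{lem:lan}(b), the log-likelihood ratio of $\Pi z$ is
\[
\bm\mu_{n,v}^\top z-|\bm\mu_{n,v}|^2/2+o_P(1).
\]
Here $\bm\mu_{n,v}$ is linear in $v$, and $|\bm\mu_{n,v}|^2\to v^\top S^{-1}v/\kappa_\alpha$ by \eqref{eq:profile}. In view of \eqref{eq:shift}, Result~\ref{res:lam} applies with $\mathcal I=S^{-1}/\kappa_\alpha$ and $C=A^{-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regions}]
Part (i) follows from Theorem~\ref{thm:upper} and the continuity of $z^*$ in $\Omega$. For (ii), fix $\epsilon>0$. By Lemma~\ref{lem:lan}(a), each $P_{n,v}$ is contiguous to $P_{n,0}$. So $\mathcal R_n\subset(1+\epsilon)\mathcal R$ with $P_{n,v}$-probability tending to one. Apply Result~\ref{res:lam} as in the preceding proof, with $\ell(x)=\mathbf 1\{x\notin(1+\epsilon)\mathcal R\}$. It involves only finitely many $v$ at a time. Then let $\epsilon\to0$.
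\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Here $m=m_0$. The matrix $Q(\bm u)$ is invertible by the argument following \eqref{eq:est}. The weights are therefore bounded, and \eqref{eq:w} holds with $\delta_n=n^{-1/2}$. The proof of Theorem~\ref{thm:upper}(i) then gives the limit law.

Let $\Pi_{\bm u}$ be the projection of $L^2(0,1)$ that averages over each cell $(u_{k-1},u_k)$. Then $1/\kappa(\bm u)=\min_{g\in\mathcal M}\int(\Pi_{\bm u}g)^2$. Use \eqref{eq:phi} with this minimizer, and let $\Pi$ project onto the span of the coefficient vectors of the batch means. For the quadratic problem, Lemma~\ref{lem:exp} gives
\[
n^{-1/2}b_{n,k}\bar\theta_k=A^{-1}S^{1/2}\,n^{-1/2}\sum_{t=\tau_{k-1}+1}^{\tau_k}z_t+o_{L^2}(1).
\]
The $L^2$ norm of a linear form in $z$ is the Euclidean norm of its coefficients. The $Kd$ forms on the right have a nonsingular limiting Gram matrix. So $\Pi$ differs by $o(1)$ in operator norm from averaging within batches. By \eqref{eq:profile}, $|\Pi\bm\mu_{n,v}|^2\to v^\top S^{-1}v/\kappa(\bm u)$. Lemma~\ref{lem:lan}(b) and Result~\ref{res:lam} finish the proof of (i).

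For the upper bounds in (ii), note that $Q-Q(\bm u)$ is the Gram matrix of the functions $(I-\Pi_{\bm u})u^{-j\alpha}$. Take $u_k=(k/K)^s$ with $s\ge1$. Cell $k$ contributes at most $Ck^{-3}(k/K)^{s(1-2m\alpha)}$ to each squared norm. This follows by direct integration for $k=1$ and by the mean value theorem for $k\ge2$. The sum over $k$ is at most $CK^{-(1-2m\alpha)}$ if $s=1$, and at most $CK^{-2}$ if $s(1-2m\alpha)>2$. Since $Q$ is invertible, the same bounds hold for $\kappa(\bm u)-\kappa_\alpha$.

For the lower bounds, let $g$ be the minimizer in \eqref{eq:muntz}. Since $\kappa(\bm u)\ge\kappa_\alpha\ge1$,
\[
\kappa(\bm u)-\kappa_\alpha\ge\frac1{\kappa_\alpha}-\frac1{\kappa(\bm u)}\ge\int_0^1(g-\Pi_{\bm u}g)^2 .
\]
By M\"untz's formula, omitting $u^{-m\alpha}$ strictly increases the minimum, so $g_m\ne0$. By rescaling, the cell $(0,1/K)$ alone then contributes order $K^{-(1-2m\alpha)}$. For an arbitrary partition, fix an interval on which $|g'|$ is bounded away from zero. If the cells cut it into pieces of lengths $l_1,\dots,l_K$, the integral is at least $c\sum_kl_k^3\ge c'K^{-2}$.
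\end{proof}

\section{Short batches}

\subsection{Construction of the estimator}

Write $b=b_n$. Fix $\rho\in(\beta/\alpha,1)$, put $\epsilon=\alpha\rho-\beta>0$, and choose an integer $R\ge2/\epsilon$. Let $R_1=2R^2+1$, and define the groups $\mathcal J_r=\{(r-1)R_1+1,\dots,rR_1\}$ for $1\le r\le q$.

For a univariate polynomial $\pi$, let $\bar\pi_j$ be its average over the integers in $((j-1)b,jb]$. There are weights $\lambda_j$ and $\lambda_j'$, bounded uniformly in $b$, such that
\begin{equation}\label{eq:extrap}
\sum_{j\in\mathcal J_r}\lambda_j\bar\pi_j=\pi(0)\quad(1\le r\le q),\qquad
\sum_{j\in\mathcal J_1}\lambda_j'\bar\pi_j=b\{\pi(1)-\pi(0)\}
\end{equation}
whenever $\deg\pi<R_1$. To see this, write the systems in the basis $\pi(N)=(N/b)^l$. Their right sides are bounded. Their matrices are invertible, since a polynomial with $R_1$ vanishing batch averages has $R_1$ zeros. As $b\to\infty$ the matrices converge, and the limits are invertible for the same reason. Taking $\pi=1$ and $\pi(N)=N$ shows that
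\begin{equation}\label{eq:sums}
\sum_{j\in\mathcal J_r}\lambda_j=1,\qquad\sum_j\lambda_j'=0,\qquad\sum_jj\lambda_j'=1 .
\end{equation}
For $k$ in $\mathcal K=\{k:kb\ge n^\rho,\ k+qR_1\le a_n\}$, define
\[
\theta_k^{(r)}=\sum_{j\in\mathcal J_r}\lambda_j\bar\theta_{k+j},\qquad
y_k=-\frac1{b\,\eta_{kb+1}}\sum_{j\in\mathcal J_1}\lambda_j'\bar\theta_{k+j}.
\]
These stand in for $\theta_{kb}$ and $\nabla F(\theta_{kb})$.

For a polynomial $p$ on $\R^d$ of degree at most $q$, let $p[k]$ be its polar form evaluated at $(\theta_k^{(1)},\dots,\theta_k^{(q)})$. The polar form is the unique symmetric multi-affine function of $q$ arguments that equals $p$ on the diagonal \citep{ram}. It commutes with affine changes of variable. For a monomial, it averages over all ways of taking the factors from distinct arguments.

Put $\hat S=\sum_{k\in\mathcal K}y_ky_k^\top$, and let $\hat p\in\mathcal G_q$ solve the linear equations
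\begin{equation}\label{eq:iv}
\sum_{k\in\mathcal K}p(\bar\theta_k)^\top\hat S^{-1}\big(y_k-\hat p[k]\big)=0\qquad\text{for all }p\in\mathcal G_q .
\end{equation}
The estimator is
\[
\theta_n^\circ=\tilde\theta_n-\{\nabla\hat p(\tilde\theta_n)\}^{-1}\hat p(\tilde\theta_n).
\]
If any required inverse fails to exist, set $\theta_n^\circ=\tilde\theta_n$.

\subsection{Residuals}

Let $p^*\in\mathcal G_q$ be the Taylor polynomial of degree $q$ of $\nabla F$ at $\theta^*$. For $k\in\mathcal K$, write $\tau=kb$ and $\delta=b\tau^{-\alpha}$. Then $b/\tau\le\delta$ and $n^{-1/2}\le\delta\le n^{-\epsilon}$. For $|N|\le Cb$, Burkholder's inequality and Lemma~\ref{lem:mom} give
\begin{equation}\label{eq:incr}
\theta_{\tau+N}-\theta_\tau=O\big(\sqrt b\,\tau^{-\alpha}+b\tau^{-3\alpha/2}\big)=O(\delta b^{-1/2})=O(\delta^{1/2}\tau^{-\alpha/2}).
\end{equation}

\begin{lemma}\label{lem:res}
For $k\in\mathcal K$, the following hold.
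\begin{itemize}
\item[(a)] Both $\E_\tau y_k$ and $\E_\tau p^*[k]$ equal $p^*(\theta_\tau)+O(\tau^{-\sigma})$.
\item[(b)] We have $p^*[k]-\E_\tau p^*[k]=O(\delta b^{-1/2})$ and
\[
y_k-\E_\tau y_k=-\frac1b\sum_i\omega_i\xi_{\tau+i}+O(\delta b^{-1/2}).
\]
The numbers $\omega_i$ are bounded, do not depend on $k$, and vanish unless $1\le i\le R_1b$. They satisfy $\sum_{l\in\mathbb Z}\omega_{i+lb}=1$ for every $i$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\bm m(x)$ be the vector of all monomials of degree at most $q$. Taylor expansion in \eqref{eq:gen} gives $\mathcal L\bm m=\mathsf K(\gamma)\bm m(x)$ up to order $q+1$, where $\mathsf K$ is a matrix polynomial with bounded coefficients. Its rows for the monomials of degree one produce $-p^*(\theta^*+x)$. Iterating, for $0\le N\le N'\le qR_1b$,
\begin{equation}\label{eq:prop}
\E_{\tau+N}\bm m(D_{\tau+N'})=\Phi(N,N')\bm m(D_{\tau+N})+O(\delta\tau^{-\sigma}).
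\end{equation}
Here $\Phi(N,N')=\prod_{i=N+1}^{N'}\{I+\eta_{\tau+i}\mathsf K(\eta_{\tau+i})\}$, with later factors on the left, and $\|\Phi\|\le e^{C\delta}$.

Replace $\eta_{\tau+i}\mathsf K(\eta_{\tau+i})$ by its Taylor polynomial of degree $R-1$ in $i$. Then expand the product and keep the terms with at most $R$ non-identity factors. Each operation changes $\Phi$ by at most $C\delta^{R+1}\le Cn^{-2}$. The terms that remain are iterated sums of polynomials over $N<i_1<\dots<i_l\le N'$ with $l\le R$. By induction on $l$, each agrees with a polynomial in $(N,N')$ of degree at most $lR$, for all $N\le N'$. Thus $\Phi=\tilde\Phi+O(n^{-2})$ for a polynomial $\tilde\Phi$ of degree at most $R^2$.

Let $\pi(N)$ consist of the entries of $\tilde\Phi(0,N)\bm m(D_\tau)$ that correspond to monomials of degree one. By \eqref{eq:extrap}, \eqref{eq:sums} and \eqref{eq:prop},
\[
\E_\tau y_k=-\eta_{\tau+1}^{-1}\{\pi(1)-\pi(0)\}+O(\tau^{-\sigma}+n^{-2}/\delta).
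\]
Since $\Phi(0,1)-\Phi(0,0)=\eta_{\tau+1}\mathsf K(\eta_{\tau+1})$, the first term is $p^*(\theta_\tau)+O(n^{-3/2})$. This proves the claim for $y_k$.

Next, there are fixed matrices $\mathsf M_i$ such that $|x_i\bm m(x)-\mathsf M_i\bm m(x)|\le C|x|^{q+1}$. Take $l\le q$, coordinates $i_1,\dots,i_l$, and $0\le N_1\le\dots\le N_l\le qR_1b$. Let the vector $e$ select $x_{i_l}$ from $\bm m(x)$. Conditioning backwards with \eqref{eq:prop} gives
\[
\E_\tau\prod_{j=1}^l(D_{\tau+N_j})_{i_j}
=e^\top\tilde\Phi(N_{l-1},N_l)\mathsf M_{i_{l-1}}\cdots\mathsf M_{i_1}\tilde\Phi(0,N_1)\bm m(D_\tau)+O(\tau^{-\sigma}).
\]
The main term is a polynomial of degree at most $2R^2<R_1$ in each $N_j$. By the same formula, its value at the origin is $\prod_j(D_\tau)_{i_j}+O(\tau^{-\sigma})$.

Now expand $p^*[k]$ in the variables $\theta_k^{(r)}-\theta^*$. Each term takes its factors from distinct groups, so the order of the times $N_j$ is fixed within that term. Hence \eqref{eq:extrap} applies in each variable separately and returns the value at the origin. This proves the claim for $p^*[k]$.

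(b) By \eqref{eq:sums} and \eqref{eq:incr}, $p^*[k]-p^*(\theta_\tau)=O(\delta b^{-1/2})$, which gives the first claim. The Lipschitz property of $\nabla F$, \eqref{eq:incr} and $b/\tau\le\delta$ give
\[
\theta_{\tau+N}-\E_\tau\theta_{\tau+N}=\eta_{\tau+1}\sum_{i=1}^N\xi_{\tau+i}+O(\delta^2b^{-1/2}).
\]
So the second claim holds with $\omega_i=b^{-1}\sum_j\lambda_j'\,\#\{N\in((j-1)b,jb]:N\ge i\}$ for $i\ge1$, and $\omega_i=0$ otherwise. For $1\le i\le b$, \eqref{eq:sums} gives
\[
\sum_{l\ge0}\omega_{i+lb}=\sum_j\lambda_j'\Big(j-1+\frac{b-i+1}b\Big)=1 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:short}}

\begin{proof}[Proof of (i)]
\emph{The weight matrix.} Let $\bar\omega=b^{-1}\sum_i\omega_i^2$. By Lemma~\ref{lem:res}(b) and the Cauchy--Schwarz inequality, $1/R_1\le\bar\omega\le C$. Lemma~\ref{lem:res} also gives
\[
\sqrt b\,y_k=-b^{-1/2}\sum_i\omega_i\xi_{\tau+i}+O(\delta^{1/2}),
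\qquad b\,\E_\tau y_ky_k^\top=\bar\omega S+O(\delta^{1/2}).
\]
The matrices $b(y_ky_k^\top-\E_\tau y_ky_k^\top)$ are $O(1)$, and they are uncorrelated when their indices differ by at least $R_1$. Hence $b\hat S/(\bar\omega|\mathcal K|)\to S$ in probability. Equation \eqref{eq:iv} is unchanged by rescaling $\hat S$, so we may assume that $\hat S\to S$.

\emph{The estimating equations.} Let the columns of $\Psi(x)$ be a basis of $\mathcal G_q$ made of homogeneous fields, starting with the $d$ constant coordinate fields. Put $\Psi^*(\theta)=\Psi((\theta-\theta^*)/h)$, and write $\hat p-p^*=n^{-1/2}\Psi^*\hat c$. Then \eqref{eq:iv} reads $\Gamma_n(\hat S^{-1})\hat c=s_n(\hat S^{-1})$, where
\[
\Gamma_n(\mathsf C)=\frac bn\sum_{k\in\mathcal K}\Psi^*(\bar\theta_k)^\top\mathsf C\,\Psi^*[k],\qquad
s_n(\mathsf C)=\frac b{\sqrt n}\sum_{k\in\mathcal K}\Psi^*(\bar\theta_k)^\top\mathsf C\,(y_k-p^*[k]).
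\]
Since $q\alpha\le1$, the matrices $\Psi^*(\bar\theta_k)$, $\Psi^*[k]$ and $\Psi(X_t)$ for $|t-\tau|\le Cb$ are all $O((n/\tau)^{1/2})$. By \eqref{eq:incr}, they differ from one another by $O(n^{-\epsilon/2}(n/\tau)^{1/2})$. We claim that for each fixed matrix $\mathsf C$,
\begin{equation}\label{eq:reduce}
\begin{aligned}
\Gamma_n(\mathsf C)&=n^{-1}\sum_{n^\rho<t\le n}\Psi(X_t)^\top\mathsf C\,\Psi(X_t)+o_P(1),\\
s_n(\mathsf C)&=-n^{-1/2}\sum_{n^\rho<t\le n}\Psi(X_t)^\top\mathsf C\,\xi_t+o_P(1).
\end{aligned}
\end{equation}
The first error is $O(n^{-\epsilon/2}\log n+bn^{-\rho})$, where the last term accounts for the at most $Cb$ indices at the two ends. For the second, Lemma~\ref{lem:res} splits $y_k-p^*[k]$ into three parts.
\begin{itemize}
\item The conditional mean contributes $O(\sum_{k\in\mathcal K}b\,\tau^{-1/2-\sigma})=O(n^{\rho(1/2-\sigma)})$.
\item The parts of size $O(\delta b^{-1/2})$ have zero conditional mean at time $\tau$, and they are known by time $\tau+qR_1b$. Also $\bar\theta_k$ is known at time $\tau$. So their contributions are uncorrelated at lags of at least $qR_1$. The total mean square is at most $Cn^{-2\epsilon}\sum_kb/\tau\lesssim n^{-2\epsilon}\log n$.
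\item The noise contributes the martingale $-n^{-1/2}\sum_t\{\sum_{k\in\mathcal K}\omega_{t-kb}\Psi^*(\bar\theta_k)\}^\top\mathsf C\xi_t$. Away from the two ends, $\sum_{k\in\mathcal K}\omega_{t-kb}=1$. So this martingale differs from the one in \eqref{eq:reduce} by at most $C(n^{-\epsilon}\log n+bn^{-\rho})$ in mean square.
\end{itemize}
This proves \eqref{eq:reduce}. By linearity in $\mathsf C$, it remains true with $\mathsf C=\hat S^{-1}$.

\emph{The limit.} Split $\Psi=(\Psi_1,\Psi_2)$, where $\Psi_1$ holds the fields of degree at most $q_0$. Partition $\Gamma_n(\hat S^{-1})$, $s_n(\hat S^{-1})$ and $\hat c$ accordingly. In the first block, the times $t\le n^\rho$ are negligible because $q_0\alpha<1$. Lemma~\ref{lem:occ}(b) and (c) give
\[
\Gamma_{n,11}\to\Gamma:=\E[\Psi_1(X)^\top S^{-1}\Psi_1(X)]\succ0\ \text{ in probability},\qquad s_{n,1}\dto N(0,\Gamma).
\]
The block $\Psi_2$ is empty unless $q\alpha=1$. In that case the off-diagonal blocks are $O_P(1)$, since $(q+q_0)\alpha/2<1$, and $s_{n,2}=O_P(\sqrt{\log n})$. Lemma~\ref{lem:occ}(a), applied at times $n$ and $\lfloor n^\rho\rfloor$, gives
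\[
\Gamma_{n,22}/\log n\to(1-\rho)\,\E[\Psi_2(Z)^\top S^{-1}\Psi_2(Z)]\succ0\quad\text{in probability}.
\]
In both cases the system is nonsingular with probability tending to one, $\hat c_2=o_P(1)$, and $\hat c_1\dto N(0,\Gamma^{-1})$. By \eqref{eq:J} and the Schur complement formula, the leading $d\times d$ block of $\Gamma^{-1}$ is $J^{-1}$. So the vector $\hat c_0$ of the first $d$ coordinates satisfies $\hat c_0\dto N(0,J^{-1})$.

Finally, $\tilde\theta_n-\theta^*=O_P(n^{-1/2})=o_P(h)$ by Theorem~\ref{thm:upper}(i). Therefore
\[
\hat p(\tilde\theta_n)=A(\tilde\theta_n-\theta^*)+n^{-1/2}\hat c_0+o_P(n^{-1/2}),\qquad
\nabla\hat p(\tilde\theta_n)=A+O_P(n^{-1/2}/h).
\]
Thus $\sqrt n(\theta_n^\circ-\theta^*)=-A^{-1}\hat c_0+o_P(1)$, as required.
\end{proof}

\begin{proof}[Proof of (ii)]
The minimizer in \eqref{eq:J} is unique and linear in $v$. Take it as $\nabla\phi_v$ in Lemma~\ref{lem:lan}(a), so that $i_v=v^\top Jv$. Then apply Result~\ref{res:lam} with \eqref{eq:shift}.
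\end{proof}

\begin{proof}[Proof of (iii)]
Let $v\ne0$. Since $q_0\ge2$, the field $p(x)=v-c(v^\top x)^2v$ is admissible in \eqref{eq:J}. For small $c>0$ its value is below $v^\top S^{-1}v$. Hence $J\prec S^{-1}$.

For any admissible $p$, the symmetry of $Z$ gives $\E[p(X)\mid U]=v+\sum_{j=1}^{m_0}v_jU^{-j\alpha}$ for some vectors $v_j$. Jensen's inequality and \eqref{eq:muntz}, applied to each coordinate, yield
\[
\E|S^{-1/2}p(X)|^2\ge\E\big|S^{-1/2}\E[p(X)\mid U]\big|^2\ge v^\top S^{-1}v/\kappa_\alpha .
\]
The first inequality is strict unless $p$ is constant. For constant $p$ the second is strict, because $\kappa_\alpha>1$. Hence $J\succ S^{-1}/\kappa_\alpha$. Inverting both bounds completes the proof.
\end{proof}

\subsection{Details for Example~\ref{ex:iso}}

Here $q_0\in\{2,3\}$. Write the minimizer in \eqref{eq:J} as $\nabla\phi_v$ with $\phi_v(0)=0$. By linearity, $\phi_v(x)=v^\top P(x)$ for a polynomial map $P$ of degree at most four. By uniqueness and rotational symmetry, $P(Ox)=OP(x)$ for every orthogonal matrix $O$. Hence $P(x)=(1+c|x|^2)x$.

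Rescaling $Z$ only rescales $c$, so take $Z\sim N(0,I_d)$ and $v=e_1$. The field $\nabla(x_1|x|^2)=|x|^2e_1+2x_1x$, evaluated at $Z$, has mean $(d+2)e_1$. Its mean squared norm is $\E[|Z|^4+8Z_1^2|Z|^2]=(d+2)(d+8)$. The objective in \eqref{eq:J} is therefore
\[
1+\frac{2c(d+2)}{1-\alpha}+\frac{c^2(d+2)(d+8)}{1-2\alpha},
\]
and its minimum over $c$ is $1/\kappa_{\alpha,d}$.

\end{document}
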